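\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{assumption}[defi]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[defi]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\pa}{\mathop{\rm pa}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}}
\begin{document}
\title{One coordinate determines a network of diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusion processes coupled through bounded functions of single coordinates, when only one coordinate is observed. The dimension, the graph and all coefficient functions are unknown. For an ergodic system with analytic coefficients and non-periodic couplings, we prove that the law of the observed coordinate determines the whole subsystem which can influence it, up to a renumbering and affine changes of the individual hidden coordinates. Feedback is allowed, and there is no exceptional set of parameters. The corresponding statement for Ornstein--Uhlenbeck processes is false. For sparse drift matrices and the activation $\tanh$, we construct an estimator of Dantzig type which recovers any fixed number of hidden layers from one discretely observed path, uniformly in the dimension. For a fixed system with linear decay, a second estimator of all the hidden weights is asymptotically normal at the parametric rate, for almost all parameter values on every graph.
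\end{abstract}

\section{Introduction}
This paper is about the system of stochastic differential equations
\begin{equation}\label{model}
dX_t^l=\Big(a_l(X_t^l)+\sum_{r\ne l}f_{lr}(X_t^r)\Big)dt+\sigma_l\,dW_t^l,\qquad l=1,\ldots,p,
\end{equation}
where the $W^l$ are independent standard Brownian motions and the couplings $f_{lr}$ are bounded. The main example is
\begin{equation}\label{linear}
dX_t=\big(-\Lambda X_t+\Theta\phi(X_t)\big)dt+\sigma\,dW_t,
\end{equation}
with $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$, $\sigma=\diag(\sigma_1,\ldots,\sigma_p)$ and a bounded activation $\phi(x)=(\phi_1(x_1),\ldots,\phi_p(x_p))^T$. For $\Lambda=0$ this is the linear model of Fujimori \cite{fujimori}. For $\phi_r=\tanh$ and $\lambda_l>0$ it is the standard noisy recurrent neural network. We ask how much of the system can be learned if only $X^1$ is recorded and $p$ is unknown.

When every coordinate is recorded, a sparse drift can be estimated by $l_1$ methods. The Lasso was analyzed in \cite{bento}, \cite{gaiffas} and \cite{amorino}. In \cite{fujimori}, the Dantzig selector of \cite{candes} was shown to be consistent for (\ref{linear}) with $p$ much larger than the sample size, to select the support of $\Theta$, and to lead to an asymptotically normal estimator. Graphical modeling is named there as an application. Large networks, however, are rarely observed in full.

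Work on hidden coordinates has mostly aimed at the links among the observed ones. For linear equations, \cite{jalali} recovers these links if they are sparse and the hidden coordinates are fewer than the observed ones. For generic non-Gaussian autoregressions, \cite{geiger} identifies them under a similar bound, and \cite{saleh} gives conditions under which the lengths of hidden paths can also be found. Particular effects are identified through instrumental variables in \cite{vicente} and \cite{pennig}, and a correlation method for nonlinear networks with some hidden nodes is proposed in \cite{chen}.

The closest results on recovering a whole hidden system are deterministic. Takens \cite{takens} reconstructs a generic dynamical system from a scalar output, up to a diffeomorphism, which does not preserve a graph. Albertini and Sontag \cite{albertini} show that the response of a recurrent network to all external inputs determines its weights under genericity conditions, and Fefferman \cite{fefferman} treats generic feedforward networks. In (\ref{model}) there is no input to choose or to observe, and every node is driven by its own unobserved noise.

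Our main result, Theorem \ref{main}, says that one coordinate nevertheless suffices. For an ergodic system with analytic coefficients and non-periodic couplings, the law of $X^1$ on an arbitrarily short time interval determines the number of nodes which can influence $X^1$, the directed graph among them, and their drift functions. The only ambiguity is the numbering of the hidden nodes and the origin, unit and orientation of each hidden coordinate. We need no sparsity, acyclicity or genericity, and the activation functions need not be known. Even two hidden nodes with identical coefficients are counted correctly. Boundedness of $\phi$, which serves as a regularity condition in \cite{fujimori}, is what makes this possible: for $\phi(x)=x$ not even the number of nodes is determined.

The proof uses the algebra generated by the generator of $X$ and the functions of $x_1$. Commutators and gauge transformations of this kind come from the theory of estimation algebras in nonlinear filtering \cite{mitter, hazewinkel}. The new step is to show that this algebra contains, in effect, the rate of quadratic variation of the hidden input of a node. From that function we recover the coordinates of the parents of the node up to finitely many choices, and we then repeat the argument at the parents.

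Section 2 gives the assumptions and some facts on analytic functions. The identification theorems are proved in Section 3. In Section 4 we turn them into an estimator which is consistent for any fixed number of hidden layers, with no restriction on the growth of $p$ and no ergodicity or restricted eigenvalue condition. Variable selection and asymptotic normality are the subject of Section 5, and Section 6 lists what remains open.

We write $[A,B]=AB-BA$ and $\partial_l=\partial/\partial x_l$. A function is identified with the operator of multiplication by it, and $A1$ is the result of applying the operator $A$ to the constant function $1$. The symbol $C_b^\infty$ stands for the smooth functions which are bounded together with each derivative. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the norm of the sequence space $l_2$.

\section{Preliminaries}
Let $\cS$ be the set of real analytic functions in $C_b^\infty(\R)$, and let $\cS_*$ be the set of those which are not periodic. Constants count as periodic. A \emph{network} $\cN$ is a collection of coefficients $(a_l,f_{lr},\sigma_l)$ indexed by $I=\{1,\ldots,p\}$ or by $I=\mathbb N$. Its drift and generator are
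\[
b_l(x)=a_l(x_l)+\sum_{r\ne l}f_{lr}(x_r),\qquad
\cL=\sum_{l\in I}\Big(\frac{\sigma_l^2}2\partial_l^2+b_l\partial_l\Big).
\]
The set of parents of $l$ is $\pa(l)=\{r\ne l:f_{lr}\ne0\}$. The nodes at most $d$ steps upstream of node $1$ form the set $B_d$, that is, $B_0=\{1\}$ and $B_{d+1}=B_d\cup\bigcup_{l\in B_d}\pa(l)$. All networks are supposed to satisfy the next conditions.

\begin{assumption}\label{regularity}
\begin{description}
\item[$(i)$] $\sigma_l>0$ and $a_l'\in\cS$ for every $l$.
\item[$(ii)$] Every $f_{lr}$ is zero or belongs to $\cS_*$.
\item[$(iii)$] For every $l$, the set $\pa(l)$ is finite, and the functions $f_{rl}$, $r\ne l$, span a finite-dimensional space.
\item[$(iv)$] $I=\bigcup_dB_d$.
\end{description}
\end{assumption}

Condition $(iv)$ is a convention, since the nodes outside $\bigcup_dB_d$ have no effect on $X^1$ and may be deleted. Condition $(iii)$ is automatic for finite networks. Infinite networks will occur only as limits of finite ones. For them we use only $\cL$, which acts on smooth functions of finitely many coordinates.

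Non-periodicity is automatic in the model of \cite{fujimori} if there is an invariant probability measure. Indeed, this measure is unique, so a period of $\phi_r$ would make it invariant under a translation.

Replacing each $x_l$ by $x_l/\sigma_l$ gives a network in \emph{standard form}, in which all diffusion coefficients are $1$. A \emph{relabelling} of such a network is a change of coordinates $x_l\mapsto\pm x_{\pi(l)}+\tau_l$, with $\pi$ a permutation, which leaves $x_1$ unchanged. Both operations preserve Assumption \ref{regularity}, and a relabelling does not change the observed process.

We will use two classical facts.
\begin{description}
\item[(F1)] An analytic function on a connected open subset of $\R^s$ which vanishes on a set of positive Lebesgue measure vanishes identically.
\item[(F2)] Let $\mathcal V$ be a finite-dimensional space of analytic functions on $\R$, and let $u\notin\mathcal V$ be analytic. Then there is a differential operator $\mathsf P=\sum_ip_i(x)(d/dx)^i$ with analytic coefficients such that $\mathsf P\mathcal V=\{0\}$ and $\mathsf Pu\not\equiv0$.
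\end{description}
For (F2), let $\mathsf Pv$ be the Wronskian of a basis of $\mathcal V$ together with $v$. Linearly independent analytic functions have a Wronskian which is not identically zero \cite{bostan}.

Part $(ii)$ of the next lemma is an observability rank condition in the sense of \cite{hermann}.

\begin{lem}\label{additive}
Let $q(y)=\sum_{r=1}^s\psi_r(y_r)$ on $\R^s$, with $\psi_r\in\cS_*$. Put $q_0=q$ and $q_{j+1}=\nabla q\cdot\nabla q_j$.
\begin{description}
\item[$(i)$] If $f\in\cS_*$, then $(f')^2\in\cS_*$.
\item[$(ii)$] The vectors $\nabla q_0,\ldots,\nabla q_{s-1}$ are linearly independent almost everywhere.
\item[$(iii)$] Let $\tilde q$ be another function of the same form on $\R^s$. There are only finitely many affine isometries $\Psi$ with $\tilde q=q\circ\Psi$, and the linear part of each is a signed permutation matrix.
\end{description}
\end{lem}
\begin{proof}
$(i)$ If $(f')^2$ has period $\tau$, then $f'(\cdot+\tau)=\pm f'$ by analyticity. So $f(\cdot+2\tau)-f$ is constant, and the constant is zero because $f$ is bounded.

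$(ii)$ We have $q_j=\sum_r\psi_{r,j}(y_r)$, where $\psi_{r,0}=\psi_r$ and $\psi_{r,j+1}=\psi_r'\psi_{r,j}'$. Fix $r$, let $(\xi_t)_{t\in\R}$ be a non-constant solution of $\dot\xi=\psi_r'(\xi)$, and put
\[
e(t)=\psi_r'(\xi_t)^2=\frac d{dt}\psi_r(\xi_t).
\]
Then $e^{(j)}(t)=\psi_r'(\xi_t)\psi_{r,j}'(\xi_t)$. Since $\psi_r$ is bounded, $0<\int e\,dt<\infty$, so the Fourier transform of $e$ is continuous and non-zero near the origin. Hence $e$ satisfies no non-trivial linear differential equation with constant coefficients. It follows that $\psi_{r,0}',\psi_{r,1}',\ldots$ are linearly independent functions.

Now expand $\det(\psi_{r,j}'(y_r))_{1\le r\le s,\,0\le j<s}$ along the row $r=s$. The coefficient of $\psi_{s,s-1}'(y_s)$ is the corresponding determinant of order $s-1$. By induction the determinant is not identically zero, and (F1) applies.

$(iii)$ Write $\Psi(y)=Oy+\tau$. Then $\nabla^2\tilde q=O^T(\nabla^2q\circ\Psi)O$, and both Hessians are diagonal. No $\psi_r''$ is constant, so at some point the diagonal entries are distinct. Hence $O$ is a signed permutation matrix. Two solutions $\Psi$ with the same $O$ differ by a translation $\tau'$ which preserves $q$. Then each $\psi_r(\cdot+\tau'_r)-\psi_r$ is constant, hence zero by boundedness, and so $\tau'=0$.
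\end{proof}

\section{Identification of the hidden coordinates}
\subsection{Some discussions on the generator}
A \emph{word} is an expression $A=g_0\cL g_1\cL\cdots\cL g_k$, where $k\ge0$ and the $g_i\in C_b^\infty(\R)$ are functions of $x_1$. It can be evaluated in any network, and $A1$ is then a function of polynomial growth in finitely many coordinates.

Call a probability measure on $\R^I$ \emph{regular} if its finite-dimensional marginals are absolutely continuous and have moments of all orders. Two networks with regular measures, $(\cN,\mu)$ and $(\tilde\cN,\tilde\mu)$, are \emph{indistinguishable} if
\[
\int A1\,d\mu=\int A1\,d\tilde\mu\quad\text{for every word }A,
\]
where each side is evaluated in its own network.

The next lemma connects this notion with the observations. It is stated for sequences because of its use in Section 4. Initial values are always independent of the Brownian motions and have moments of all orders.

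\begin{lem}\label{words}
Let $X^n$ and $\tilde X^n$ solve (\ref{model}) for two sequences of finite networks, and let $0<t_0<t_1$ be rational. Suppose that
\begin{description}
\item[$(a)$] for every word $A$, the expectations $E|A1(X_t^n)|$ and $E|A1(\tilde X_t^n)|$ are bounded in $n$ and $t\in[t_0,t_1]$;
\item[$(b)$] $E[Y(X^{n,1})]-E[Y(\tilde X^{n,1})]\to0$ for every finite product $Y(x)=\prod_ig_i(x(s_i))$ with $g_i\in C_b^\infty(\R)$ and rational $s_i\in[t_0,t_1]$.
\end{description}
Then $E[A1(X_{t_0}^n)]-E[A1(\tilde X_{t_0}^n)]\to0$ for every word $A$.
\end{lem}
\begin{proof}
For rational $t\in[t_0,t_1)$ and $Y$ as in $(b)$ with all $s_i\le t$, put
\[
\delta_n(Y,A,t)=E[Y(X^{n,1})A1(X^n_t)]-E[Y(\tilde X^{n,1})A1(\tilde X^n_t)].
\]
We show by induction on the length of $A$ that $\delta_n(Y,A,t)\to0$ for all such $Y$ and $t$. For $A=1$ this is $(b)$. A factor $g(x_1)$ on the left of $A$ can be absorbed in $Y$. Finally, two applications of Dynkin's formula and $(a)$ give
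\[
\delta_n(Y,A,t+s)=\delta_n(Y,A,t)+s\,\delta_n(Y,\cL A,t)+O(s^2)
\]
uniformly in $n$. If the claim holds for $A$, then $\limsup_n|\delta_n(Y,\cL A,t)|=O(s)$ for all small rational $s>0$, so it holds for $\cL A$.
\end{proof}

In particular, suppose that the first coordinates of two finite networks have the same law on $[t_0,t_1]$. The laws of $X_{t_0}$ and $\tilde X_{t_0}$ are regular by Girsanov's theorem, and with these measures the networks are indistinguishable.

Until the end of Section 3.2 we fix two indistinguishable pairs. The identity $[[\cL,g],g]=\sigma_1^2(g')^2$ for $g=\tanh x_1$ shows that $\sigma_1=\tilde\sigma_1$. So we may, and do, put both networks in standard form. Let $\nu$ be the signed measure on the disjoint union $\R^I\sqcup\R^{\tilde I}$ which equals $\mu$ on the first space and $-\tilde\mu$ on the second.

The hidden coordinates will be found only locally, and only up to finitely many choices. The next definition keeps track of these choices.

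\begin{defi}\label{pieces}
A \emph{system of pieces} is a finite, non-empty family of disjoint Borel sets $U_\alpha$ with $|\nu|(U_\alpha)>0$. Each lies in one of the two spaces and carries a relabelling of the corresponding network. On the piece $\alpha$, the symbols $x_l$, $a_l$, $f_{lr}$, $\pa(l)$ and $B_d$ refer to this relabelling, with a superscript $\alpha$ when needed.

A \emph{variable} is a family $u=(u^\alpha)$ of smooth functions of finitely many coordinates such that $u^\alpha$ and each of its derivatives are bounded on $U_\alpha$. Operators act piece by piece, and two operators are identified if they agree on a neighborhood of each piece.

For a finite list $z$ of variables, $\fA(z)$ is the algebra generated by $\cL$ and all $G(z)$ with $G$ smooth. The list $z$ is \emph{balanced} if
\[
\sum_\alpha\int_{U_\alpha}A1\,d\nu=0\quad\text{for every }A\in\fA(z).
\]
\end{defi}

The functions $G$ are the same on all pieces. The integrals exist because $A1$ has polynomial growth on $U_\alpha$.

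\begin{lem}\label{closure}
Let $z$ be balanced.
\begin{description}
\item[$(i)$] Each of the two networks carries at least one piece.
\item[$(ii)$] If a variable $u$ belongs to $\fA(z)$, then $(z,u)$ is balanced.
\item[$(iii)$] Let $Z$ be a Borel set. The list $z$ stays balanced if every $U_\alpha$ is replaced by $U_\alpha\cap\{z\in Z\}$ and null pieces are discarded, provided that some piece remains.
\item[$(iv)$] Suppose that $z=(x_1,\ldots,x_k)$, that $u\in\fA(z)$, and that each $u^\alpha$ is an analytic function of $z$ on $\R^k$. Then we can discard pieces so that $z$ stays balanced and $u^\alpha$ does not depend on $\alpha$.
\end{description}
\end{lem}
\begin{proof}
For $(i)$, take $A=1$.

$(ii)$ An element $A$ of $\fA(z,u)$ is a sum of products of $\cL$ and functions $G(z,u)$. If all these $G$ are polynomials, then $A\in\fA(z)$. In general, approximate each $G$ by polynomials, together with sufficiently many derivatives, uniformly on a cube which contains the values of $(z,u)$ on the pieces. The integrals converge by dominated convergence.

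$(iii)$ If $A\in\fA(z)$, then $G(z)A\in\fA(z)$ for every smooth $G$. So the image under $z$ of the finite signed measure $(A1)\nu$ on $\bigcup_\alpha U_\alpha$ is zero.

$(iv)$ Fix a piece $\beta$. By $(ii)$ and $(iii)$ we may restrict to $\{u=u^\beta(z)\}$. This keeps the pieces with $u^\alpha\equiv u^\beta$. It reduces the others to null sets, by (F1) and absolute continuity.
\end{proof}

Balance is also clearly preserved when we split pieces into finitely many parts, remove null sets, or shorten the list.

To start, choose a bounded interval $Z$ with $\mu(x_1\in Z)>0$, and take the set $\{x_1\in Z\}$ in each of the two spaces. Near these pieces every element of $\fA(x_1)$ is a sum of words. Indistinguishability and the argument for $(iii)$ therefore show that $x_1$ is balanced.

\subsection{Some discussions on the parents of a node}
In standard form we have
\begin{equation}\label{commutators}
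D_l:=[\cL,x_l]=\partial_l+b_l,\qquad \Gamma(u,v):=[[\cL,u],v]=\sum_r\partial_ru\,\partial_rv.
\end{equation}
Suppose that $(x_1,\ldots,x_k)$ is balanced, and fix $l\le k$. Let $R^\alpha=\pa^\alpha(l)\setminus\{1,\ldots,k\}$ be the set of parents of $l$ which have not yet been found. Define a variable $q$ by
\[
q=\sum_{r\in R}\psi_r(x_r),\qquad \psi_r=\Big(\big((f_{lr}')^2\big)'\Big)^2 .
\]
By Lemma \ref{additive} $(i)$, each $\psi_r$ belongs to $\cS_*$. The next lemma is the central step: it produces a function of hidden coordinates from operations on known ones.

\begin{lem}\label{input}
After a restriction as in Lemma \ref{closure} $(iii)$, we have $q\in\fA(x_1,\ldots,x_k)$.
\end{lem}
\begin{proof}
On a given piece write $x=x_l$, $a=a_l$ and $h=\sum_{r\ne l}f_{lr}(x_r)$. Then
\[
\cL=\tfrac12\partial_x^2+(a(x)+h)\partial_x+\mathcal M+\sum_{r\ne l}f_{rl}(x)\partial_r,
\]
where $\mathcal M$ involves neither $x$ nor $\partial_x$ and has second order part $\frac12\sum_{r\ne l}\partial_r^2$. The operator
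\[
\mathcal K:=\cL-\tfrac12D_l^2=\mathcal M+\sum_{r\ne l}f_{rl}(x)\partial_r-\tfrac12\big((a+h)^2+a'\big)
\]
belongs to $\fA(x_l)$ and does not contain $\partial_x$. Put $\Phi=xh+\int_0^xa$. Then $e^\Phi D_le^{-\Phi}=\partial_x$, and $e^\Phi\partial_re^{-\Phi}=\partial_r-x\,\partial_rh$ for $r\ne l$. Therefore
\begin{align}
e^\Phi\mathcal Ke^{-\Phi}={}&\tfrac12x^2|\nabla h|^2-\tfrac12(a^2+a')(x)\nonumber\\
&+\big(\mathcal M-\tfrac12h^2\big)-x[\mathcal M,h]-a(x)h+\sum_{r\ne l}f_{rl}(x)(\partial_r-x\,\partial_rh).\label{gauge}
\end{align}

Let $\mathcal V$ be the span of the functions $1$, $x$, $a_l^\alpha$, $f_{rl}^\alpha$ and $xf_{rl}^\alpha$, over all $r\neq l$ and all pieces $\alpha$. It is finite-dimensional. The second line of (\ref{gauge}) is a finite sum of terms $v(x)C$, where $v\in\mathcal V$ and the operator $C$ involves neither $x$ nor $\partial_x$. Since the couplings are bounded, every element of $\mathcal V$ is $O(1+|x|)$. Hence $x^2\notin\mathcal V$. By (F2) there is $\mathsf P=\sum_ip_i(x)(d/dx)^i$, the same for all pieces, with $\mathsf P\mathcal V=\{0\}$ and $\omega:=\mathsf P(x^2)\not\equiv0$.

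Put $\mathcal K_0=\mathcal K$ and $\mathcal K_{i+1}=[D_l,\mathcal K_i]$. Then $e^\Phi\mathcal K_ie^{-\Phi}$ is obtained by differentiating the coefficients of (\ref{gauge}) $i$ times in $x$. In the sum $\sum_ip_i(x)e^\Phi\mathcal K_ie^{-\Phi}$, the second line of (\ref{gauge}) disappears. What remains is a function, which commutes with $e^\Phi$. Thus
\[
u:=2\sum_ip_i(x_l)\mathcal K_i=\omega(x_l)\sum_{r\in\pa(l)}f_{lr}'(x_r)^2-\mathsf P(a^2+a')(x_l)
\]
is a multiplication operator in $\fA(x_l)$. By (\ref{commutators}),
\[
\omega(x_l)^2q=\Gamma(u,u)-\sum_{j\le k}\Gamma(u,x_j)^2\in\fA(x_1,\ldots,x_k).
\]
Restrict to $\{|\omega(x_l)|>\epsilon\}$, where $\epsilon>0$ is so small that some piece remains. On this open set, $\omega^{-2}$ agrees with a smooth function on $\R$. Multiplying by that function gives the claim.
\end{proof}

\begin{lem}\label{parents}
There are $s\ge0$ and a new system of pieces on which $(x_1,\ldots,x_{k+s})$ is balanced and $\pa(l)\setminus\{1,\ldots,k\}=\{k+1,\ldots,k+s\}$. Each new piece is contained in an old one and has the same first $k$ coordinates.
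\end{lem}
\begin{proof}
Apply Lemma \ref{input}, and choose a piece $\beta$ for which $s:=|R^\beta|$ is smallest. If $s=0$, add $q$ to the list and restrict to $\{q=0\}$. By (F1), exactly the pieces with $R^\alpha=\emptyset$ remain, and we are done.

Let $s\ge1$. Define $q_j$ as in Lemma \ref{additive}, and put
\[
z=(q_0,\ldots,q_{s-1}),\qquad w=\big(\Gamma(q_i,q_j)\big)_{0\le i,j<s}.
\]
On the piece $\alpha$, these are analytic functions of $x_R=(x_r)_{r\in R^\alpha}$. By (\ref{commutators}) and Lemma \ref{closure} $(ii)$, the list $(x_1,\ldots,x_k,z,w)$ is balanced.

By Lemma \ref{additive} $(ii)$, there is an open ball $O\subset\R^s$ such that $U_\beta\cap\{x_R\in O\}$ is not null and $z^\beta$ is a diffeomorphism on a neighborhood of the closure of $O$. Let $\chi$ be its inverse on $\Omega=z^\beta(O)$. It is analytic there and extends to a smooth map on $\R^s$. Restrict all pieces to
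\[
\{z\in\Omega,\ w=w^\beta(\chi(z))\}.
\]
The set $U_\beta\cap\{x_R\in O\}$ is kept.

Fix $\alpha$. The open set $(z^\alpha)^{-1}(\Omega)\subset\R^{R^\alpha}$ has countably many connected components. Discard those over which the restricted piece is null, and let $C$ be one of the others. By absolute continuity and (F1),
\begin{equation}\label{metric}
w^\alpha=w^\beta\circ\Psi\quad\text{on all of }C,\qquad\text{where }\Psi=\chi\circ z^\alpha .
\end{equation}
Since $q_s=\Gamma(q_0,q_{s-1})$ is an entry of $w$, it is a smooth function of $q_0,\ldots,q_{s-1}$ on $C$. By Lemma \ref{additive} $(ii)$ this is impossible if $|R^\alpha|>s$. Hence $|R^\alpha|=s$.

Let $J_\alpha$ be the Jacobian matrix of $z^\alpha$, so that $w^\alpha=J_\alpha J_\alpha^T$. From $z^\alpha=z^\beta\circ\Psi$ we get $J_\alpha=(J_\beta\circ\Psi)\Psi'$. As $J_\beta$ is invertible on $O$, (\ref{metric}) gives $\Psi'\Psi'^T=\mathrm{Id}$. A smooth map with orthogonal Jacobian on a connected open set is the restriction of an affine isometry. For this isometry, $q^\alpha=q^\beta\circ\Psi$ holds on $C$, and hence on $\R^s$. By Lemma \ref{additive} $(iii)$, $\Psi$ is a signed permutation followed by a translation, and only finitely many such maps occur as $C$ varies.

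Split each piece according to the map $\Psi$. Relabel each part so that the components of $\Psi(x_R)$ become $x_{k+1},\ldots,x_{k+s}$. Near every new piece we then have $(x_{k+1},\ldots,x_{k+s})=\chi(z)\in O$. Lemma \ref{closure} $(ii)$ completes the proof.
\end{proof}

\begin{prop}\label{layers}
For every $d$, there are $k$ and a system of pieces such that $(x_1,\ldots,x_k)$ is balanced, $B_d^\alpha=\{1,\ldots,k\}$ for all $\alpha$, and the functions $(f_{lr}^\alpha)'$ with $l,r\le k$ do not depend on $\alpha$.
\end{prop}
\begin{proof}
Start from the balanced list $(x_1)$. Apply Lemma \ref{parents} to node $1$, then to each node just found, and so on for $d$ generations. This gives the first two assertions. For distinct $l,r\le k$ we have
\[
[D_r,D_l]=f_{lr}'(x_r)-f_{rl}'(x_l)\in\fA(x_1,\ldots,x_k).
\]
By Lemma \ref{closure} $(iv)$, we may assume that these functions do not depend on the piece. Then $(f_{lr}^\alpha-f_{lr}^\beta)'(x_r)=(f_{rl}^\alpha-f_{rl}^\beta)'(x_l)$ for all $x_l,x_r\in\R$. Both sides are constant, and the constant is zero because the couplings are bounded.
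\end{proof}

\subsection{The identifiability of the drift}
We can now prove the main theorem. The commutators $[D_r,D_l]$ above and the function $V$ below underlie the reciprocal invariants of Clark \cite{clark}.

\begin{thm}\label{main}
Let $X$ and $\tilde X$ solve (\ref{model}) for two finite networks which satisfy Assumption \ref{regularity} and have $p$ and $\tilde p$ nodes. Let the initial laws be arbitrary, with moments of all orders. Suppose that $X^1$ and $\tilde X^1$ have the same law on some time interval of positive length.

Then $p=\tilde p$ and $\sigma_1=\tilde\sigma_1$. After both networks are put in standard form and one of them is relabelled, the following hold.
\begin{description}
\item[$(i)$] The graphs coincide, and $\tilde f_{lr}-f_{lr}$ is constant for all $l\ne r$.
\item[$(ii)$] $\tilde b=b+\nabla\log H$ for a positive function $H(x)=\prod_lH_l(x_l)$ with $\cL H=0$.
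\item[$(iii)$] If one of the networks has an invariant probability measure, then $\tilde b=b$.
\end{description}
\end{thm}
\begin{proof}
By Lemma \ref{words}, the networks are indistinguishable, which gives $\sigma_1=\tilde\sigma_1$. Apply Proposition \ref{layers} with $d=\max(p,\tilde p)$. Both networks carry a piece, so $p=k=\tilde p$. The function
\[
V:=\frac12\sum_{l=1}^pD_l^2-\cL=\frac12\sum_{l=1}^p(b_l^2+\partial_lb_l)
\]
belongs to $\fA(x_1,\ldots,x_p)$. By Lemma \ref{closure} $(iv)$, we may assume that it does not depend on the piece. Take one piece from each network and use their coordinates. Then $(i)$ holds, so $\tilde b_l-b_l$ depends on $x_l$ only and can be written as $(\log H_l)'$. A direct computation gives $\tilde V-V=\cL H/H$, which proves $(ii)$.

For $(iii)$, we may assume by symmetry that the first network has an invariant probability measure. It is equivalent to Lebesgue measure by Girsanov's theorem. Let $\bar X$ be the stationary solution, and let $F(y)=y/(1+y)$. Since $\cL H=0$ and $F$ is bounded on $(0,\infty)$, It\^o's formula and localization give
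\[
0=E[F(H(\bar X_1))]-E[F(H(\bar X_0))]=\frac12E\int_0^1\big(F''(H)|\nabla H|^2\big)(\bar X_t)\,dt .
\]
As $F''<0$, the function $H$ is constant.
\end{proof}

The next examples show that boundedness cannot be dropped from the theorem, nor the invariant measure from $(iii)$.

\begin{ex}
Take the stationary solution of
\[
dX^1_t=(-2X_t^1+\sqrt3X_t^2)dt+dW_t^1,\qquad dX_t^2=-X_t^2dt+dW_t^2 .
\]
Up to the factor $1/2\pi$, the spectral density of $X^1$ is
\[
\frac1{\xi^2+4}\Big(1+\frac3{\xi^2+1}\Big)=\frac1{\xi^2+1}.
\]
So $X^1$ has the law of the single stationary node $dX_t=-X_tdt+dW_t$.
\end{ex}

\begin{ex}
This example rests on an observation of Rogers and Pitman \cite{rogers}. Let $p=2$, $X_0=0$, $\sigma_1=\sigma_2=1$, $a_1=f_{21}=0$ and $f_{12}=1/\cosh$. Take either $a_2=1$ or $a_2=\tanh$. In the second case, the law of $X^2$ on $[0,t]$ has density $e^{-t/2}\cosh X_t^2$ with respect to Wiener measure. It is thus the equal mixture of Brownian motions with drifts $1$ and $-1$. Hence $|X^2|$, and with it $X^1$, has the same law in both cases.
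\end{ex}

For a known activation we can say more. A \emph{tanh network} is one with $a_l(x)=-\lambda_lx+\Theta_{ll}\tanh x$ and $f_{lr}=\Theta_{lr}\tanh$, as in (\ref{linear}). For two such networks define
\[
\rho_d(\cN,\tilde\cN)=\min_{\pi,\varepsilon}\max_{l,r\in B_d}\Big(|\tilde\Theta_{\pi(l)\pi(r)}-\varepsilon_l\varepsilon_r\Theta_{lr}|+|\tilde\sigma_{\pi(l)}-\sigma_l|+|\tilde\lambda_{\pi(l)}-\lambda_l|\Big).
\]
Here $\pi$ runs over the bijections $B_d\to\tilde B_d$ with $\pi(1)=1$, and $\varepsilon$ over the sign vectors with $\varepsilon_1=1$. If there is no such bijection, we put $\rho_d=\infty$. The next theorem needs no invariant measure and allows infinitely many nodes.

\begin{thm}\label{tanh}
If two finite or infinite tanh networks with regular measures are indistinguishable, then $\rho_d(\cN,\tilde\cN)=0$ for every $d$.
\end{thm}
\begin{proof}
Apply Proposition \ref{layers} with $d+1$ in place of $d$. On each piece,
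\[
f_{lr}'(x)=\frac{\Theta_{lr}\sigma_r}{\sigma_l}\cosh^{-2}\big(\sigma_r(x-\tau_r)\big).
\]
Here $\Theta$ and $\sigma$ are the original parameters after the signed permutation of the piece, and $\tau$ is its translation. Every $r\in B_{d+1}\setminus\{1\}$ is a parent of a node in $B_d$. So $\sigma_r$ and $\tau_r$ do not depend on the piece, and the same is already known for $r=1$. Hence the off-diagonal entries $\Theta_{lr}$ with $l,r\in B_{d+1}$ do not depend on the piece either. After a common translation, $\tau_r=0$ for $r\in B_{d+1}$.

Let $l\in B_d$. The input $h_l=\sum_{r\ne l}\sigma_l^{-1}\Theta_{lr}\tanh(\sigma_rx_r)$ is now the same function of $(x_1,\ldots,x_k)$ on all pieces. So $\fA(x_1,\ldots,x_k)$ contains
\[
D_l-h_l=H_l^{-1}\partial_lH_l,\qquad H_l=e^{-\lambda_lx_l^2/2}\cosh(\sigma_lx_l)^{\Theta_{ll}/\sigma_l^2},
\]
where the first identity is one of operators. Distinct pairs $(\lambda_l,\Theta_{ll})$ give functions $H_l$ with distinct orders of growth, which are therefore linearly independent.

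Fix a piece $\beta$. By (F2), choose $\mathsf P_l=\sum_ip_{l,i}(x)(d/dx)^i$ which annihilates every $H_l^\alpha\ne H_l^\beta$ but not $H_l^\beta$. Put
\[
A=\prod_{l\in B_d}\sum_ip_{l,i}(x_l)(D_l-h_l)^i,\qquad
\kappa=\prod_{l\in B_d}\frac{\mathsf P_lH_l^\beta}{H_l^\beta}(x_l).
\]
Then $A1=\kappa$ on the pieces for which $H_l^\alpha=H_l^\beta$ for all $l\in B_d$, and $A1=0$ on the others. Balance, applied to $\kappa A$, shows that the $\nu$-integral of $\kappa^2$ over the pieces of the first kind is zero. Since $\kappa\ne0$ almost everywhere, both networks carry such a piece. These two pieces give the required $\pi$ and $\varepsilon$.
\end{proof}

\section{Estimators for hidden drift coefficients}
From now on we observe one path of $X^1$ at the times $0,\Delta_n,\ldots,n\Delta_n=T_n$. Fix constants $S^*$, $K>1$ and $C_1,C_2,\ldots>0$. Let $\mathfrak N$ be the set of finite tanh networks, of any size, such that
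\begin{itemize}
\item each row of $\Theta$ has at most $S^*$ non-zero entries, all of modulus in $[1/K,K]$;
\item $\sigma_l\in[1/K,K]$ and $\lambda_l\in[0,K]$ for every $l$.
\end{itemize}
We number the nodes so that $B_d=\{1,\ldots,|B_d|\}$ for every $d$. Note that $|B_d|\le(S^*+1)^d$.

\begin{assumption}\label{sampling}
\begin{description}
\item[$(i)$] $T_n\to\infty$ and $\Delta_n\to0$.
\item[$(ii)$] The true network $\cN_n^0$ belongs to $\mathfrak N$. It may depend on $n$, and its size $p_n$ is arbitrary.
\item[$(iii)$] $E|X_t^l|^j\le C_j$ for all $n$, $t$, $l$ and $j$.
\end{description}
\end{assumption}

The bounds on sparsity, coefficients and moments are those of \cite{fujimori}. Condition $(iii)$ holds for suitable $C_j$ if all $\lambda_l\ge1/K$ and the initial values have uniformly bounded moments.

Enumerate the finite lists of rational numbers in $[1,2]$, with repetitions allowed. If the $j$-th list is $(s_1,\ldots,s_k)$, define for a path $x$
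\[
G_j(x)=2^{-j-k}\prod_{i=1}^k\tanh x(s_i),\qquad G=(G_j)_{j\ge1}\in l_2 .
\]
Write $m(\cN,\mu)=E[G(X^1)]$ for the network $\cN$ started from the law $\mu$. This sequence determines the law of $X^1$ on $[1,2]$. With $N=\lfloor T_n\rfloor-1$, its empirical counterpart is
\[
\hat m_n=\frac1N\sum_{i=0}^{N-1}G\big(X^1_{\Delta_n\lfloor(i+\cdot)/\Delta_n\rfloor}\big).
\]

Since we do not assume ergodicity, $\mu$ is a nuisance parameter. We measure its size by
\[
J(\mu)=\sum_{l}\sum_{j\ge1}2^{-l-j}C_j^{-1}\int|x_l|^j\,d\mu .
\]
Following the principle of the Dantzig selector, we minimize this size under a constraint on the fit. Let $\mathcal D$ be the countable set of pairs $(\cN,\mu)$ in which the parameters of $\cN\in\mathfrak N$ lie in fixed countable dense subsets of their ranges, and $\mu$ is the empirical measure of a finite list of rational points. Put $\gamma_n=(T_n^{-1}+\Delta_n)^{1/4}$ and
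\[
\mathcal C_n=\{(\cN,\mu)\in\mathcal D:\|\hat m_n-m(\cN,\mu)\|_2\le\gamma_n\}.
\]
The estimator $(\hat\cN_n,\hat\mu_n)$ is the first element of $\mathcal C_n$, in a fixed enumeration of $\mathcal D$, for which $J(\hat\mu_n)\le\inf_{\mathcal C_n}J+1$. If $\mathcal C_n$ is empty, we take the first element of $\mathcal D$.

\begin{lem}\label{feasible}
Under Assumption \ref{sampling}, the occupation measure $\mu_n^0=N^{-1}\sum_{i<N}\delta_{X_i}$ satisfies $E[J(\mu_n^0)]\le1$ and
\[
E\|\hat m_n-m(\cN_n^0,\mu_n^0)\|_2^2=O(T_n^{-1}+\Delta_n).
\]
\end{lem}
\begin{proof}
The first bound follows from $(iii)$. Also by $(iii)$, we have $E|X_t^1-X_s^1|^2\le C|t-s|$ for $|t-s|\le1$. So rounding the times changes the $j$-th component of $\hat m_n$ by $O(2^{-j}\Delta_n^{1/2})$ in $L^2$.

By the Markov property, $G_j(X^1_{i+\cdot})-m_j(\cN_n^0,\delta_{X_i})$ has mean zero given the past at time $i$. It is known at time $i+2$ and is bounded by $2^{1-j}$. These variables are thus uncorrelated at lags of two or more, and their average is $O(2^{-j}N^{-1/2})$ in $L^2$. Summing over $j$ finishes the proof.
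\end{proof}

\begin{lem}\label{stability}
For all $d$, $M$ and $\epsilon>0$ there is $\gamma>0$ with the following property. If $\cN,\tilde\cN\in\mathfrak N$, $J(\mu)\le M$, $J(\tilde\mu)\le M$ and $\|m(\cN,\mu)-m(\tilde\cN,\tilde\mu)\|_2\le\gamma$, then $\rho_d(\cN,\tilde\cN)\le\epsilon$.
\end{lem}
\begin{proof}
Suppose not. Take counterexamples $(\cN_n,\mu_n)$ and $(\tilde\cN_n,\tilde\mu_n)$ for $\gamma=1/n$, with solutions $X^n$ and $\tilde X^n$. Along a subsequence, each $|B_k|$ and the support of each row are eventually constant, and every parameter converges. Non-zero entries stay non-zero in the limit. We obtain finite or infinite tanh networks $\cN$ and $\tilde\cN$ which satisfy Assumption \ref{regularity}.

For fixed $l$ and $j$, the bound on $J$ shows that $E|X_t^{n,l}|^j$ is bounded in $n$ and $t\le2$. So, along a further subsequence, the finite-dimensional marginals of $X_1^n$ converge weakly to those of a measure $\mu$ with moments of all orders.

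To see that $\mu$ is regular, fix a finite set $F$ of nodes. By Girsanov's theorem, remove the bounded terms $\sum_r\Theta_{lr}\tanh X^r$, $l\in F$, from the drift on $[0,1]$. Under the new measure, the density of the old one has a bounded second moment. Moreover, $(X_1^{n,l})_{l\in F}$ is then conditionally Gaussian given $X_0^n$, with a uniformly bounded density. The Cauchy--Schwarz inequality gives
\[
P\big((X_1^{n,l})_{l\in F}\in O\big)\le C_F\,\mathrm{Leb}(O)^{1/2}.
\]
For open $O$ this bound passes to the limit, so the marginals of $\mu$ are absolutely continuous. We construct $\tilde\mu$ in the same way.

For a word $A$, the functions $A1$ of the networks $\cN_n$ depend on a fixed finite set of coordinates. They are bounded by a fixed polynomial and converge locally uniformly to the function $A1$ of $\cN$. Hence $E[A1(X_1^n)]\to\int A1\,d\mu$, and likewise for $\tilde X^n$. This also verifies condition $(a)$ of Lemma \ref{words} on $[1,2]$.

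Condition $(b)$ holds as well. Indeed, the laws of $X^{n,1}$ and $\tilde X^{n,1}$ at finitely many rational times are tight. Their limits along any common subsequence have the same mixed moments of $\tanh$, and so coincide.

Thus $(\cN,\mu)$ and $(\tilde\cN,\tilde\mu)$ are indistinguishable, and Theorem \ref{tanh} gives $\rho_d(\cN,\tilde\cN)=0$. Then $\rho_d(\cN_n,\tilde\cN_n)\to0$ along the subsequence, which is a contradiction.
\end{proof}

\begin{thm}\label{consistency}
Under Assumption \ref{sampling}, $\rho_d(\hat\cN_n,\cN_n^0)\to^p0$ for every $d$.
\end{thm}
\begin{proof}
Fix $M$. By Lemma \ref{feasible}, the event
\[
\{J(\mu_n^0)\le M,\ \|\hat m_n-m(\cN_n^0,\mu_n^0)\|_2\le\gamma_n/2\}
\]
has probability at least $1-1/M-o(1)$. For a fixed graph, $m$ is continuous in the parameters and in the starting point. Approximate the parameters of $\cN_n^0$, and approximate the atoms of $\mu_n^0$ by rational points without increasing the modulus of any coordinate. On the above event, this gives an element of $\mathcal C_n$ with $J\le M$. Hence
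\[
J(\hat\mu_n)\le M+1,\qquad\|m(\hat\cN_n,\hat\mu_n)-m(\cN_n^0,\mu_n^0)\|_2\le2\gamma_n .
\]
Lemma \ref{stability} now yields $\limsup_nP(\rho_d(\hat\cN_n,\cN_n^0)>\epsilon)\le1/M$ for every $\epsilon>0$. Finally let $M\to\infty$.
\end{proof}

Since the sequence $\cN_n^0$ is arbitrary, the convergence is uniform over all systems allowed by Assumption \ref{sampling}. The observation time needed to learn $d$ hidden layers thus does not depend on the size of the network behind them.

\section{Variable selection among hidden coordinates}
\subsection{Estimator for the graph and the dimension}
Write $\hat\Theta$ and $\hat B_d$ for the drift matrix and the upstream sets of $\hat\cN_n$, and $\Theta^0$ for the true drift matrix.

\begin{thm}\label{selection}
Let Assumption \ref{sampling} hold, and fix $d$. With probability tending to one, there is a bijection $B_d\to\hat B_d$ which fixes node $1$ and maps the support of $(\Theta^0_{lr})_{l,r\in B_d}$ onto the support of $(\hat\Theta_{lr})_{l,r\in\hat B_d}$.

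If the true network does not depend on $n$, then with probability tending to one $\hat\cN_n$ has the true number of nodes and, up to numbering, the true graph.
\end{thm}
\begin{proof}
Non-zero entries have modulus at least $1/K$, so the first assertion holds whenever $\rho_d(\hat\cN_n,\cN_n^0)<1/K$. For the second, take $d=p$. Since $B_{p-1}=B_p$, the bijection shows that $\hat B_{p-1}=\hat B_p$. Hence $\hat\cN_n$ has no further nodes.
\end{proof}

\subsection{An asymptotically normal estimator after selection}
Fix a finite graph, that is, a support for $\Theta$, which satisfies Assumption \ref{regularity} $(iv)$. Let $\vartheta$ be the vector of the non-zero entries of $\Theta$ and of all $\sigma_l$ and $\lambda_l$. It ranges over the open set $\Xi$ on which these entries of $\Theta$ are non-zero and $\sigma_l,\lambda_l>0$. Let $\Xi_K$ be the compact subset on which all components have modulus in $[1/K,K]$. The signed permutations of the hidden nodes which preserve the graph form a finite group $\mathcal G$, acting on $\Xi$ and on $\Xi_K$.

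\begin{lem}\label{analytic}
For $\vartheta\in\Xi$ there is a unique invariant probability measure, and the stationary process is geometrically strongly mixing. Let $m(\vartheta)$ be the stationary expectation of $G(X^1)$. The map $m:\Xi\to l_2$ is real analytic, its fibers are the orbits of $\mathcal G$, and its derivative $\dot m$ is injective on an open set $\Xi_0\subset\Xi$ of full Lebesgue measure.
\end{lem}
\begin{proof}
Fix $\vartheta_0$. The process $Y=\sigma^{-1}X$ has drift
\[
b_l^\vartheta(y)=-\lambda_ly_l+\sigma_l^{-1}\sum_r\Theta_{lr}\tanh(\sigma_ry_r).
\]
Let $E_y$ be the expectation under $\vartheta_0$ with $Y_0=y$. By variation of constants, $|Y_t|\le e^{-t\min_l\lambda_l}|y|+\zeta$ for $t\le2$, where $\zeta$ has Gaussian tails and does not depend on $y$. So for $v(y)=e^{\eta|y|^2}$ with small $\eta>0$, there is $c<1$ such that
\begin{equation}\label{lyapunov}
E_y[v(Y_1)^2]^{1/2}\le Cv(y)^c .
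\end{equation}
Let $L_v$ be the space of Borel functions with the norm $\sup|f|/v$, and let $Q$ be the transition operator at time $1$. By (\ref{lyapunov}), $Qv\le v/2+C'$. The transition density is positive and continuous, so $Q$ is minorized on each sublevel set of $v$. Under these two conditions, Harris' theorem \cite{hairer} gives a unique invariant law, and $Q^k$ converges geometrically in the operator norm of $L_v$ to the projection given by integration against that law. This implies the mixing assertion.

Since $\tanh$ is bounded on the sectors $|\arg(\pm z)|\le\pi/4$, the drift extends holomorphically to complex $\vartheta$ with $|\vartheta-\vartheta_0|<\delta$. There, $\beta=b^\vartheta-b^{\vartheta_0}$ satisfies $|\beta(y)|\le C\delta(1+|y|)$. Put
\[
Z_t^\vartheta=\exp\Big(\int_0^t\beta(Y_s)^TdW_s-\frac12\int_0^t\beta(Y_s)^T\beta(Y_s)\,ds\Big).
\]
For small $\delta$ and $t\le2$, the Cauchy--Schwarz inequality gives
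\[
E_y|Z_t^\vartheta|^2\le E_y\Big[\exp\Big(10\int_0^2|\beta(Y_s)|^2ds\Big)\Big]^{1/2}\le Ce^{C\delta^2|y|^2}.
\]
Together with (\ref{lyapunov}), this shows that for small $\delta$ the operators $Q^\vartheta f(y)=E_y[Z_1^\vartheta f(Y_1)]$ are uniformly bounded on $L_v$. They are holomorphic in $\vartheta$ for each $f$ and $y$, and hence in operator norm by Cauchy's estimates.

The spectral projection $\Pi^\vartheta$ for the simple eigenvalue near $1$ is a contour integral of the resolvent, so it is holomorphic near $\vartheta_0$. For real $\vartheta$, Girsanov's theorem identifies $Q^\vartheta$ with the transition operator, and $\Pi^\vartheta$ is integration against the invariant law. Thus $m_j(\vartheta)$ is obtained by applying $\Pi^\vartheta$ to the function $y\mapsto E_y[Z_2^\vartheta G_j(\sigma_1Y^1)]$. This function is holomorphic in $\vartheta$ with values in $L_v$. Its norm is $O(2^{-j})$, because $|\tanh(\sigma_1y_1)|\le2$ for small $\delta$. Hence $m$ is analytic.

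The fibers of $m$ are the orbits of $\mathcal G$, by Lemma \ref{words} and Theorem \ref{tanh}. In a connected component of $\Xi$, consider the open set on which $\dot m$ has maximal rank. If $\dot m$ had a kernel there, then $m$ would be constant along the integral curves of a non-zero smooth local vector field. This is impossible because the fibers are finite. So the analytic function $\det(\dot m^*\dot m)$ vanishes identically on no component, and (F1) applies.
\end{proof}

Let $\hat\vartheta_n^{(2)}$ be a measurable minimizer of $\|\hat m_n-m(\vartheta)\|_2$ over $\Xi_K$, for the graph of $\hat\cN_n$. On the event in Theorem \ref{selection}, we identify this graph with the true one. To state the result, we represent $\hat\vartheta_n^{(2)}$ by the point of its orbit closest to the true value.

\begin{thm}\label{normality}
Let Assumption \ref{sampling} hold, with $n\Delta_n^2\to0$. Suppose that $X$ is the stationary solution for a fixed network whose parameter $\vartheta^0$ lies in $\Xi_0$ and in the interior of $\Xi_K$. Then
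\[
\sqrt{T_n}\,(\hat\vartheta_n^{(2)}-\vartheta^0)\to^dN\Big(0,\ \sum_{i\in\mathbb Z}\mathrm{Cov}(\xi_0,\xi_i)\Big),
\]
where $\xi_i=(\dot m^*\dot m)^{-1}\dot m^*G(X^1_{i+\cdot})$ and $\dot m=\dot m(\vartheta^0)$.
\end{thm}
\begin{proof}
As in Lemma \ref{feasible}, rounding the times changes $\hat m_n$ by $O_p(\Delta_n^{1/2})=o_p(T_n^{-1/2})$. Geometric mixing then gives $\|\hat m_n-m(\vartheta^0)\|_2=O_p(T_n^{-1/2})$. By Theorem \ref{selection}, we may work on the event that the graph is correct. There,
\[
\|m(\hat\vartheta_n^{(2)})-m(\vartheta^0)\|_2\le2\|\hat m_n-m(\vartheta^0)\|_2=O_p(T_n^{-1/2}).
\]
The compactness of $\Xi_K$ and the description of the fibers give $\hat\vartheta_n^{(2)}\to^p\vartheta^0$. Since $\dot m$ is injective, $|\hat\vartheta_n^{(2)}-\vartheta^0|=O_p(T_n^{-1/2})$. Expanding the first order condition $\dot m(\hat\vartheta_n^{(2)})^*(\hat m_n-m(\hat\vartheta_n^{(2)}))=0$, we find
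\[
\hat\vartheta_n^{(2)}-\vartheta^0=\frac1N\sum_{i=0}^{N-1}(\xi_i-E[\xi_i])+o_p(T_n^{-1/2}).
\]
The sequence $(\xi_i)$ is bounded and stationary, with summable strong mixing coefficients. The central limit theorem for such sequences \cite{ibragimov} gives the result.
\end{proof}

\section{Concluding remarks}
For ergodic systems under Assumption \ref{regularity}, Theorem \ref{main} settles what one coordinate can reveal. Every node from which it can be reached is identified together with its drift, and the other nodes leave no trace in the data. In particular, a strongly connected network is determined by any one of its coordinates.

The statistical results are less complete. Theorem \ref{consistency} is proved by compactness and gives no rate, so we do not know how the required observation time grows with the depth $d$. The estimator is not claimed to be computationally efficient. Theorem \ref{normality} assumes positive decay rates and excludes a null set of parameters. The derivative $\dot m$ does degenerate on some networks: if an element of $\mathcal G$ other than the identity fixes $\vartheta^0$ but acts non-trivially on $\Xi$, then $\dot m(\vartheta^0)$ has a kernel. We do not know whether such symmetries are the only cause of degeneracy.

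It also remains open whether Theorem \ref{main} holds for smooth coefficients which are not analytic, or for state-dependent diffusion coefficients such as those proposed at the end of \cite{fujimori}.

\end{document}
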